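\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx,algorithm,algorithmic,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{On Clipping Inside Momentum for Bilevel Optimization:\\
A Sharp Matrix Variance Inequality and a Divergent Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang (2023) handles a nonconvex Polyak--{\L}ojasiewicz (PL) lower level by clipping running derivative estimates, including the spectrum of the Hessian, after every momentum update. We ask whether such repeated clipping is safe. Spectral clipping is not Lipschitz in the spectral norm uniformly in the dimension, and the true derivative may lie outside the clipping set. For ordinary momentum the answer is nevertheless yes. We prove that any number of clipped averaging steps turns an input of matrix variance $\tau^2$ into an error of matrix variance $O(\tau^2\log(1/\tau))$, in every dimension, and that the logarithm is necessary. It follows that Huang's MSGBiO method finds an $\epsilon$-stationary point with $\tilde O(\epsilon^{-4})$ samples, with no dependence on the dimension, even when the lower-level Hessians are singular. For variance-reduced momentum the answer is no. We give a noiseless problem with a strongly convex quadratic lower level on which VR-MSGBiO diverges, which disproves its stated $\tilde O(\epsilon^{-3})$ guarantee. Clipping an adjoint vector instead attains the optimal $O(\epsilon^{-3})$ complexity, again allowing singular Hessians and non-unique lower-level solutions.
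\end{abstract}

\section{Introduction}
Bilevel optimization models tasks in which one learning problem is nested in another, such as hyperparameter tuning and meta learning. We study the stochastic problem
\begin{align}\label{eq:P}
\min_{x\in\cX}\ & F(x)=f(x,y^*(x)), && \text{(Upper-Level)}\\
\text{s.t. }& y^*(x)\in Y(x):=\arg\min_{y\in\R^p}g(x,y), && \text{(Lower-Level)}\nonumber
\end{align}
where $\cX\subseteq\R^d$ is closed and convex, $f=\E_\xi f(\cdot;\xi)$ and $g=\E_\zeta g(\cdot;\zeta)$. Both levels may be nonconvex, and $g(x,\cdot)$ satisfies the PL condition. The set $Y(x)$ need not be a point, provided that $F(x)$ does not depend on which $y^*(x)$ is chosen. Two examples have this structure.

\textbf{1). Zero-Sum PL Games.} If $f=-g$, then \eqref{eq:P} is a nonconvex-PL minimax problem, and all best responses have the same value.

\textbf{2). Redundant Parametrizations.} Let $g=\tilde g(x,\phi(y))$ and $f=\tilde f(x,\phi(y))$, where $\tilde g(x,\cdot)$ is strongly convex and $\phi:\R^p\to\R^k$, $k<p$, has a uniformly surjective Jacobian. Then $Y(x)$ is a level set of $\phi$. On it, $f$ is constant and $\nabla^2_{yy}g$ is singular.

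\begin{table}[t]
\centering
\caption{Sample complexity of finding an $\epsilon$-stationary point with a PL lower level. MSS means mean-square smoothness of the samples. The first two rows use only gradients, which is a weaker oracle. Both ``penalty PL'' and ``nonsingular'' imply that $F$ is well defined (Section~\ref{sec:ass}). The bounds proved here do not depend on $d$ or $p$.}
\label{tab:1}
\resizebox{\textwidth}{!}{
\begin{tabular}{c|c|c|c|c|c}\hline
\textbf{Algorithm}&\textbf{Reference}&\textbf{Structure}&\textbf{Hessians}&\textbf{MSS}&\textbf{Complexity}\\\hline
F$^2$BSA&\cite{cxz}&penalty PL&no&no&$\tilde O(\epsilon^{-6})$\\
Penalty with momentum&\cite{kwon}&penalty PL&no&yes&$\tilde O(\epsilon^{-5})$\\
MSGBiO&\cite{huang}&nonsingular&yes&no&$\tilde O(\epsilon^{-4})$ stated (Remark~\ref{rem:norm})\\
VR-MSGBiO&\cite{huang}&nonsingular&yes&yes&$\tilde O(\epsilon^{-3})$ stated\\\hline\hline
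MSGBiO&Theorem~\ref{th:msg}&$F$ well defined&yes&no&$\tilde O(\epsilon^{-4})$\\
VR-MSGBiO&Theorem~\ref{th:div}&strongly convex&yes&yes&can diverge\\
VR-ABiO&Theorem~\ref{th:vr}&$F$ well defined&products&yes&$O(\epsilon^{-3})$\\\hline
\end{tabular}}
\end{table}

Work on PL lower levels falls into two groups. The first uses penalty reformulations. Kwon et al.~\cite{kwon} and Chen et al.~\cite{cxz} obtain stochastic rates when the penalized function is uniformly PL. With gradient samples alone, $\epsilon^{-6}$ samples are needed even under strong convexity \cite{pan}. The second group uses second-order information. Arbel and Mairal~\cite{arbel} give asymptotic results for singular Hessians, and \cite{galet,dong} give deterministic rates under a global gap in the nonzero singular values. Huang~\cite{huang} assumes that the Hessian is nonsingular at the minimizer only, and makes its estimate invertible everywhere by the recursion
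\begin{equation}\label{eq:rec}
H_t=\cS_{[\mu,L_g]}\big[(1-\alpha_t)H_{t-1}+\alpha_t\nabla^2_{yy}g(x_t,y_t;\zeta_t)\big],
\end{equation}
where $\cS_{[\mu,L_g]}$ clips the eigenvalues to $[\mu,L_g]$. The estimates of $\nabla^2_{xy}g$ and $\nabla_yf$ are clipped similarly. This is the MSGBiO method. VR-MSGBiO replaces the moving averages by STORM estimators \cite{storm}.

Projected derivative estimates were used earlier for strongly convex lower levels \cite{stable,svrb}, where the true derivatives lie in the projection sets. Spectral clipping has also been studied recently for matrix-valued optimizers \cite{spectra,yuk,musec}. The usual way to control a projected estimate is nonexpansiveness, and it faces two obstacles here. First, clipping is nonexpansive in the Frobenius norm, while smoothness and noise are measured in the spectral norm. Converting between the two costs powers of $p$. In the spectral norm even one clip has no dimension-free Lipschitz constant \cite{kato,ap}, and \eqref{eq:rec} composes about $1/\alpha_t$ clips within its memory. Second, in the setting of \cite{huang} the true derivatives can leave the clipping sets, and a singular Hessian never enters its set at all. This leads to our question.
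\begin{tcolorbox}
\textbf{Does a momentum estimate that is clipped at every step stay accurate, in all dimensions and when its target lies outside the clipping set?}
\end{tcolorbox}
The answer depends on the kind of momentum. Our contributions are as follows; see also Table~\ref{tab:1}.
\begin{itemize}
\item[(1)] We prove a dimension-free matrix variance inequality for clipped averages with an arbitrary target (Theorem~\ref{th:clip}), and show that its logarithmic factor is sharp (Theorem~\ref{th:sharp}). We know of no earlier inequality of this kind.
\item[(2)] We deduce that MSGBiO has dimension-free complexity $\tilde O(\epsilon^{-4})$. This needs no nonsingularity assumption, and a weaker noise condition than in \cite{huang} (Theorem~\ref{th:msg}).
\item[(3)] We show that VR-MSGBiO can diverge with exact derivatives, for every parameter choice allowed in \cite[Theorem 4]{huang} (Theorem~\ref{th:div}).
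\item[(4)] We show that variance reduction with a clipped adjoint vector, a design known from the strongly convex case \cite{soba,fde}, has the optimal complexity $O(\epsilon^{-3})$ on the whole class (Theorem~\ref{th:vr}).
\end{itemize}

\subsection*{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $\{X,Y\}=XY+YX$. Also $s_+=\max(s,0)$ and $\log_+s=(\log s)_+$. The map $\cS_{[a,b]}$ applies $s\mapsto\min(b,\max(a,s))$ to the eigenvalues of a symmetric matrix. The map $\hat\Pi_C$ clips singular values at $C$, and $\Pi_C$ projects a vector onto the ball of radius $C$. Let $\theta=(x,y)$ and $\cM=\{(x,y):y\in Y(x)\}$. The gradient mapping is $\cG(x,w,\gamma)=(x-\mathbb P_\cX(x-\gamma w))/\gamma$, which equals $w$ if $\cX=\R^d$. A random point $x$ is $\epsilon$-stationary if $\E\|\cG(x,\nabla F(x),\gamma)\|\le\epsilon$.

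\section{Preliminaries}
This section states the assumptions and two lemmas. All proofs are in the Appendix.

\subsection{Assumptions}\label{sec:ass}
The assumptions are imposed for all $x\in\R^d$ and $y\in\R^p$, with positive constants.

\begin{assumption}\label{a:pl}
$Y(x)\ne\emptyset$ and $\|\nabla_yg(x,y)\|^2\ge2\mu(g(x,y)-g^*(x))$, where $g^*(x)=\min_yg(x,y)$.
\end{assumption}
\begin{assumption}\label{a:F}
$f(x,\cdot)$ takes a single value $F(x)$ on $Y(x)$, and $F^*=\inf_\cX F>-\infty$.
\end{assumption}
\begin{assumption}\label{a:smooth}
The gradients $\nabla f$ and $\nabla g$ are $L_f$- and $L_g$-Lipschitz, with $L_g>\mu$. The function $g$ is $C^2$, and $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ are $\rho$-Lipschitz. On $\cM$, $\|\nabla_yf\|\le C_{fy}$ and $\|\nabla^2_{xy}g\|\le C_{gxy}$.
\end{assumption}
\begin{assumption}\label{a:noise}
All sampled derivatives are unbiased. The sampled gradients have variance at most $\sigma^2$. The error $Z$ in a sample of $\nabla^2_{xy}g$ or $\nabla^2_{yy}g$ satisfies $\|\E ZZ^T\|\le\sigma^2$ and $\|\E Z^TZ\|\le\sigma^2$.
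\end{assumption}

Assumption~\ref{a:F} is implied by each of the two structural conditions in Table~\ref{tab:1}. Under the PL condition, the limit of gradient descent is a continuous retraction onto $Y(x)$, so $Y(x)$ is connected. Hence nonsingular Hessians on $Y(x)$, as in \cite{huang}, make it a point. Suppose instead that $g+sf$ is $\mu$-PL in $y$ for all small $s\ge0$, as in \cite{kwon,cxz}. Then $s^2\|\nabla_yf(x,y)\|^2\ge2\mu s(f(x,y)-f(x,y'))$ for $y,y'\in Y(x)$, and letting $s\to0$ shows that $f(x,\cdot)$ is constant there.

Assumption~\ref{a:noise} is weaker than the condition $\E\|Z\|^2\le\sigma^2$ of \cite{huang}. For example, if $Z=qq^T-I$ with $q$ standard Gaussian in $\R^p$, then $\|\E Z^2\|=p+1$, while $\E\|Z\|^2$ is of order $p^2$.

\subsection{Useful Lemmas}
For $m\in\cM$ put $A(m)=\nabla^2_{yy}g(m)$, $J(m)=\nabla^2_{xy}g(m)\in\R^{d\times p}$, $h(m)=\nabla_yf(m)$ and $z(m)=A(m)^\dagger h(m)$.

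\begin{lemma}\label{lem:geo}
Under Assumptions \ref{a:pl}--\ref{a:smooth}, the following hold for every $m=(x,y)\in\cM$.
\begin{itemize}
\item[(i)] The spectrum of $A(m)$ lies in $\{0\}\cup[\mu,L_g]$, $\ker A(m)\subseteq\ker J(m)$, and $h(m)\perp\ker A(m)$. Hence $\|z(m)\|\le C_{fy}/\mu$ and $\cS_{[\mu,L_g]}[A(m)]z(m)=A(m)z(m)=h(m)$.
\item[(ii)] $\nabla F(x)=\nabla_xf(m)-J(m)z(m)$ and $\nabla g^*(x)=\nabla_xg(m)$. Both gradients are Lipschitz, with constants that depend only on those in the assumptions.
\end{itemize}
\end{lemma}

Pseudoinverse formulas of this kind are known under related hypotheses \cite{arbel,kwon,cxz}. The consequence we need is that the \emph{clipped} formula $\nabla_xf-J\,\cS_{[\mu,L_g]}[A]^{-1}h$ is exact on $\cM$ even when $A$ is singular.

All methods below move the variables by
\begin{equation}\label{eq:step}
x_{t+1}=x_t+\eta_t\big(\mathbb P_\cX(x_t-\gamma w_t)-x_t\big),\qquad y_{t+1}=y_t-\eta_t\lambda v_t .
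\end{equation}
We use the potential of \cite{huang}, together with a measure of progress:
\[
\Omega_t=F(x_t)-F^*+g(\theta_t)-g^*(x_t),\qquad
N_t=\gamma\|\cG(x_t,w_t,\gamma)\|^2+\|\nabla_yg(\theta_t)\|^2+\|v_t\|^2 .
\]
From now on, $c$ and $C$ denote positive constants that depend only on the constants in the assumptions and on an upper bound for $\Omega_1$. They never depend on $d$, $p$ or $T$.

\begin{lemma}\label{lem:desc}
Under Assumptions \ref{a:pl}--\ref{a:smooth} there is a constant $c_0\in(0,1]$ with the following property. If $\lambda=1$, $\gamma\le c_0$ and $\eta_t=\eta\le c_0$, then for arbitrary directions $w_t,v_t$,
\begin{equation}\label{eq:desc}
\sum_{t=1}^TN_t\le\frac{4\Omega_1}{\eta}+2\sum_{t=1}^T\big(\gamma\|w_t-\nabla F(x_t)\|^2+\|v_t-\nabla_yg(\theta_t)\|^2\big).
\end{equation}
Moreover $\|\theta_{t+1}-\theta_t\|^2\le\eta^2N_t$, $\dist(y_t,Y(x_t))^2\le N_t/\mu^2$, and
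\begin{equation}\label{eq:stat}
\|\cG(x_t,\nabla F(x_t),\gamma)\|^2\le2N_t/\gamma+2\|w_t-\nabla F(x_t)\|^2 .
\end{equation}
\end{lemma}

\section{Clipping Inside Ordinary Momentum}
In this section we prove that clipped moving averages are accurate, and apply this to MSGBiO.

\subsection{Method}
Algorithm~\ref{alg:1} is MSGBiO \cite[Algorithm 2]{huang} with constant parameters. Since $\alpha_1=1$, the estimates at time $0$ play no role.

\begin{algorithm}[h]
\caption{MSGBiO \cite{huang}}\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_1\in\cX$, $y_1$, $T,\gamma,\eta,\alpha$. Set $\alpha_1=1$ and $\alpha_t=\alpha$ for $t\ge2$.
\FOR{$t=1,\dots,T$}
\STATE Draw fresh samples $\xi_t,\zeta_t$.
\STATE $u_t=(1-\alpha_t)u_{t-1}+\alpha_t\nabla_xf(\theta_t;\xi_t)$ and $v_t=(1-\alpha_t)v_{t-1}+\alpha_t\nabla_yg(\theta_t;\zeta_t)$.
\STATE $h_t=\Pi_{C_{fy}}[(1-\alpha_t)h_{t-1}+\alpha_t\nabla_yf(\theta_t;\xi_t)]$.
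\STATE $G_t=\hat\Pi_{C_{gxy}}[(1-\alpha_t)G_{t-1}+\alpha_t\nabla^2_{xy}g(\theta_t;\zeta_t)]$, and compute $H_t$ by \eqref{eq:rec}.
\STATE Apply \eqref{eq:step} with $w_t=u_t-G_tH_t^{-1}h_t$, $\eta_t=\eta$ and $\lambda=1$.
\ENDFOR
\STATE \textbf{Output:} $x_t$ for a uniformly random $t\le T$.
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:norm}
The analysis in \cite{huang} bounds the expected squared spectral norm of the error in $H_t$ by treating that norm as Euclidean. No such bound holds uniformly in $p$. Take the target $2I$, the interval $[1,3]$, and diagonal noise with independent signs. For fixed $t$ and $p\to\infty$, with probability tending to one some entry has seen only $+1$, and then $\|H_t-2I\|=1$.
\end{remark}

For the error $D$ we therefore control the \emph{matrix variance} $\|\E D^2\|=\sup_{\|z\|=1}\E\|Dz\|^2$. This suffices, because clipping bounds $G_tH_t^{-1}$ deterministically and the remaining matrix errors act on the single vector $z(m)$.

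\subsection{Convergence Results}
\subsubsection{A matrix variance inequality}
Fix $a<b$, a symmetric matrix $A$ and numbers $\alpha_t\in[0,1]$. Let $(\cF_t)$ be a filtration, and let $H_0$ be an $\cF_0$-measurable symmetric matrix with spectrum in $[a,b]$. Consider
\begin{equation}\label{eq:gen}
H_t=\cS_{[a,b]}\big[(1-\alpha_t)H_{t-1}+\alpha_t(A+B_t+Z_t)\big],\qquad t=1,\dots,T .
\end{equation}
Here $B_t$ and $Z_t$ are symmetric and square integrable. The bias $B_t$ is $\cF_{t-1}$-measurable. The noise $Z_t$ is $\cF_t$-measurable, with $\E[Z_t\mid\cF_{t-1}]=0$. With $\pi_t=\prod_{j=t+1}^T(1-\alpha_j)$, define
\[
V=\pi_0\,\E\big(H_0-\cS_{[a,b]}[A]\big)^2+\sum_{t=1}^T\pi_t\big(\alpha_t\E B_t^2+\alpha_t^2\E Z_t^2\big).
\]
Without clipping, the analogous expression is the usual bound on the second moment of the error.

\begin{theorem}\label{th:clip}
Let $R=\|A-aI\|$. If $\tau>0$ and $V\preceq\tau^2I$, then in every dimension and for every $T$,
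\[
\Big\|\E\big(H_T-\cS_{[a,b]}[A]\big)^2\Big\|\le100\,\tau^2\Big(1+\log_+\frac{R^2}{\tau^2}\Big).
\]
\end{theorem}

\begin{theorem}\label{th:sharp}
For every $n\ge1$ there are an instance of \eqref{eq:gen} and a number $\tau$, with $[a,b]=[0,2]$, $H_0=A$, $R=1/2$, $T=n$, $V\preceq\tau^2I$ and $\log(R^2/\tau^2)=\Theta(n)$, such that
\[
\|\E(H_T-A)^2\|\ge n\tau^2/4000 .
\]
\end{theorem}

\begin{remark}
Aleksandrov and Peller~\cite{ap}, improving on Kato~\cite{kato}, showed that the matrix absolute value, and hence one clip, enlarges a perturbation of norm $\tau$ by a factor of order at most $\log\log(1/\tau)$, and that this is sharp. Theorems \ref{th:clip} and \ref{th:sharp} show that for the whole stochastic recursion, the sharp factor in root mean square is $\sqrt{\log(1/\tau)}$. The instance in Theorem~\ref{th:sharp} uses both bias and noise; we do not claim sharpness for i.i.d.\ noise.
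\end{remark}

\subsubsection{Convergence of MSGBiO}
\begin{theorem}\label{th:msg}
Under Assumptions \ref{a:pl}--\ref{a:noise} there are constants $c,C$ with the following property. For $\alpha\in(0,1/3]$, put $\ell=\log(1/\alpha)$, $\gamma=c/\ell$ and $\eta=c\alpha/\ell$. Then Algorithm~\ref{alg:1} satisfies
\[
\frac1T\sum_{t=1}^T\E\|\cG(x_t,\nabla F(x_t),\gamma)\|^2\le C\Big(\frac{\ell^2}{\alpha T}+\alpha\ell\Big).
\]
\end{theorem}

\begin{remark}
Taking $\alpha=\Theta(\epsilon^2/\log(1/\epsilon))$ gives a sample complexity of $O(\epsilon^{-4}\log^3(1/\epsilon))$. The class contains single-level smooth optimization: take $g=\|y\|^2/2$ and $f$ independent of $y$. That problem needs $\Omega(\epsilon^{-4})$ samples \cite{arjevani}, so the bound is optimal up to logarithms.
\end{remark}

\section{Clipping Inside Variance-Reduced Momentum}
In this section we show that the same clipping breaks variance reduction, and we repair the method.

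\subsection{Methods}
VR-MSGBiO \cite[Algorithm 3]{huang} has the same initialization and the same formula for $w_t$ as MSGBiO, and it also moves by \eqref{eq:step}. Each of its five moving averages is replaced by a STORM update, followed by the same clip as before. In particular,
\begin{equation}\label{eq:storm}
h_{t+1}=\Pi_{C_{fy}}\big[\nabla_yf(\theta_{t+1};\xi_{t+1})+(1-\beta_{t+1})\big(h_t-\nabla_yf(\theta_t;\xi_{t+1})\big)\big].
\end{equation}
The prescribed schedules are $\eta_t=\Theta(t^{-1/3})$ and $\beta_{t+1}=\Theta(\eta_t^2)$.

For small $\beta_t$, the recursion \eqref{eq:storm} adds up increments of its target and discards whatever leaves the ball. This is the stop operator of hysteresis theory \cite{kp}. A discarded piece is restored only after about $1/\beta_t$ steps, which is much longer than the $1/\eta_t$ steps over which the iterates move. Thus motion can create a bias, and the bias can sustain the motion.

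Algorithm~\ref{alg:2}, the variance-reduced adjoint bilevel method (VR-ABiO), never clips an estimator. It clips a variable $z$ that approximately solves $A(m)z=h(m)$, and applies STORM to
\[
\Psi(\theta,z)=\big(\nabla_xf(\theta)-\nabla^2_{xy}g(\theta)z,\ \ \nabla_yg(\theta),\ \ \nabla^2_{yy}g(\theta)z-\nabla_yf(\theta)\big).
\]
The three directions come from SOBA \cite{soba}, and their combination with STORM and a projected $z$ comes from \cite{fde}. What is new here is the analysis when neither the lower-level solution nor the adjoint vector is unique.

\begin{algorithm}[h]
\caption{VR-ABiO}\label{alg:2}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_1\in\cX$, $y_1$, $T,\gamma,\eta,\alpha$. Set $z_1=0$ and $R_z=2C_{fy}/\mu$.
\STATE Let $\Psi_1$ be the mean of $\lceil1/\eta\rceil$ independent samples of $\Psi(\theta_1,z_1)$.
\FOR{$t=1,\dots,T$}
\STATE Write $\Psi_t=(w_t,v_t,k_t)$. Apply \eqref{eq:step} with $\eta_t=\eta$ and $\lambda=1$, and set $z_{t+1}=\Pi_{R_z}[z_t-\eta k_t]$.
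\STATE With fresh $\xi,\zeta$, set $\Psi_{t+1}=\Psi(\theta_{t+1},z_{t+1};\xi,\zeta)+(1-\alpha)\big(\Psi_t-\Psi(\theta_t,z_t;\xi,\zeta)\big)$.
\ENDFOR
\STATE \textbf{Output:} $x_t$ for a uniformly random $t\le T$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Results}
\subsubsection{Divergence of VR-MSGBiO}
For $\nu\in(0,1/2]$, $x\in\cX=\R$ and $y=(y^{(1)},y^{(2)})\in\R^2$, let
\begin{equation}\label{eq:ex}
\begin{aligned}
g(x,y)&=\tfrac12(y^{(1)}-x)^2+\tfrac12(y^{(2)})^2,\\
f(x,y)&=\tfrac\nu4\sqrt{1+x^2}+\nu(y^{(1)}-x)+\big(1-\nu^2+\tanh(x-y^{(1)})\big)\cos x\,\sin y^{(2)} .
\end{aligned}
\end{equation}
Then $y^*(x)=(x,0)$, and $F(x)=\frac\nu4\sqrt{1+x^2}$ is convex and coercive. On $\cM$ we have $\|\nabla_yf\|^2\le\nu^2+(1-\nu^2)^2<1$. With exact derivatives, all assumptions of \cite[Theorem 4]{huang} hold, with $\mu=C_{fy}=C_{gxy}=1$, $L_g=2$, and smoothness constants independent of $\nu$.

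\begin{theorem}\label{th:div}
Let $\gamma>0$, $\lambda,\eta_t\in(0,1]$ and $\beta_t\in[0,1]$. Suppose that $\eta_t\to0$, $\sum_t\eta_t=\infty$ and $\beta_{t+1}/\eta_t\to0$. For every sufficiently small $\nu$ and every sufficiently negative $x_1$, VR-MSGBiO applied to \eqref{eq:ex} with exact derivatives and $y_1=y^*(x_1)$ satisfies
\[
x_t\to+\infty,\qquad F(x_t)\to+\infty,\qquad |F'(x_t)|\to\nu/4 .
\]
\end{theorem}

\begin{remark}
The parameters allowed in \cite[Theorem 4]{huang} depend only on the problem constants, so they can be fixed before $\nu$. They satisfy the hypotheses above, and therefore that theorem is false. The faulty step is the error recursion in \cite[Appendix A.3]{huang}. It is derived with the unclipped target on the right side, but stated and used with the clipped target. Our example relies on the true gradient leaving the ball, so it does not apply to \cite{stable,svrb}.
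\end{remark}

\subsubsection{Convergence of VR-ABiO}
The next condition is implied by the samplewise smoothness assumed in \cite{huang}.

\begin{assumption}\label{a:mss}
Let $\Phi$ be any of the sampled maps $\nabla_xf$, $\nabla_yf$, $\nabla_yg$, $(\nabla^2_{xy}g)e$ and $(\nabla^2_{yy}g)e$, where $e$ is a fixed unit vector. Then $\E\|\Phi(\theta)-\Phi(\theta')\|^2\le\bar L^2\|\theta-\theta'\|^2$.
\end{assumption}

\begin{theorem}\label{th:vr}
Under Assumptions \ref{a:pl}--\ref{a:mss} there are constants $c,C$ such that Algorithm~\ref{alg:2} with $\gamma=c$, $\eta=cT^{-1/3}$ and $\alpha=\eta^2/c$ satisfies
\[
\frac1T\sum_{t=1}^T\E\|\cG(x_t,\nabla F(x_t),\gamma)\|^2\le CT^{-2/3}.
\]
\end{theorem}

\begin{remark}
The method uses $T+O(T^{1/3})=O(\epsilon^{-3})$ samples, and it needs only gradients and matrix-vector products. This matches the single-level lower bound $\Omega(\epsilon^{-3})$ under mean-square smoothness \cite{arjevani}. We have not optimized the dependence on the condition number in Theorems \ref{th:msg} and \ref{th:vr}.
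\end{remark}

\section{Conclusions}
Clipping inside a moving average costs one logarithm in matrix variance in the worst case, regardless of the dimension and the number of steps. This makes MSGBiO nearly optimal in $\epsilon$ for smooth PL bilevel problems with a well-defined upper-level objective. Clipping inside a variance-reduced estimator can cause divergence without any noise. Moving the clip to the adjoint vector restores the optimal rate.

\appendix
\section{Appendix}
This appendix contains the proofs. We use one known fact about smooth PL functions \cite{karimi}: Assumptions \ref{a:pl} and \ref{a:smooth} imply the error bound
\begin{equation}\label{eq:eb}
\mu\dist(y,Y(x))\le\|\nabla_yg(x,y)\| .
\end{equation}

\subsection{Proofs of the Useful Lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:geo}]
We drop the argument $m$. Since $y$ is a minimizer, $0\preceq A\preceq L_gI$. Let $Au=\kappa u$ with $\|u\|=1$. The PL inequality at $y+su$ reads $\kappa^2s^2\ge\mu\kappa s^2+o(s^2)$. So $\kappa=0$ or $\kappa\ge\mu$.

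Let $u\in\ker A$. Then $\nabla_yg(x,y+su)=O(s^2)$, so by \eqref{eq:eb} the set $Y(x)$ contains a point $y+su+O(s^2)$. Since $f(x,\cdot)$ is constant on $Y(x)$, we get $\langle h,u\rangle=0$.

For $\Delta\in\R^d$, \eqref{eq:eb} gives $y'\in Y(x+\Delta)$ with $\|y'-y\|\le L_g\|\Delta\|/\mu$. Expanding $\nabla_yg(x+\Delta,y')=0$ at $m$ gives
\[
\|J^T\Delta+A(y'-y)\|\le C\|\Delta\|^2 .
\]
Pairing with $u\in\ker A$ gives $|\langle Ju,\Delta\rangle|=O(\|\Delta\|^2)$, so $Ju=0$. This proves (i).

Pairing with $z$ instead gives $|\langle Jz,\Delta\rangle+\langle h,y'-y\rangle|\le C\|\Delta\|^2$. Since $F(x+\Delta)=f(x+\Delta,y')$,
\[
|F(x+\Delta)-F(x)-\langle\nabla_xf(m)-Jz,\Delta\rangle|\le C\|\Delta\|^2\quad\text{for all }\Delta .
\]
This identifies $\nabla F(x)$. Now take $x'$ and $\Delta$ with $\|\Delta\|=\|x'-x\|$. Expand $F(x'+\Delta)$ at both $x$ and $x'$, and expand $F(x')$ at $x$. Combining the three expansions gives $|\langle\nabla F(x')-\nabla F(x),\Delta\rangle|\le6C\|\Delta\|^2$, so $\nabla F$ is Lipschitz. The statements on $g^*$ are the case $f=g$, in which $z=0$.
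\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:desc}]
Write $\cG_t=\cG(x_t,w_t,\gamma)$ and $q_t=\nabla_yg(\theta_t)$. Then $x_{t+1}-x_t=-\eta\gamma\cG_t$, and optimality of the projection gives $\langle w_t,\cG_t\rangle\ge\|\cG_t\|^2$. By smoothness of $F$,
\[
F(x_{t+1})-F(x_t)\le-\tfrac{\eta\gamma}2\|\cG_t\|^2+\tfrac{\eta\gamma}2\|w_t-\nabla F(x_t)\|^2+C\eta^2\gamma^2\|\cG_t\|^2 .
\]
The function $g-g^*$ is smooth. By Lemma~\ref{lem:geo} and \eqref{eq:eb}, its $x$-gradient at $\theta_t$ has norm at most $L_g\|q_t\|/\mu$. So its increment is at most
\[
\eta\gamma\tfrac{L_g}{\mu}\|q_t\|\|\cG_t\|-\tfrac\eta2\big(\|q_t\|^2+\|v_t\|^2-\|v_t-q_t\|^2\big)+C\eta^2\big(\gamma^2\|\cG_t\|^2+\|v_t\|^2\big).
\]
For $\gamma\le\mu^2/(8L_g^2)$, the first term is at most $\frac{\eta\gamma}8\|\cG_t\|^2+\frac\eta4\|q_t\|^2$. Hence, for small $c_0$,
\[
\Omega_{t+1}-\Omega_t\le-\tfrac\eta4N_t+\tfrac\eta2\big(\gamma\|w_t-\nabla F(x_t)\|^2+\|v_t-q_t\|^2\big).
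\]
Summing and using $\Omega_{T+1}\ge0$ gives \eqref{eq:desc}. The other three claims follow from $\gamma\le1$, from \eqref{eq:eb}, and from nonexpansiveness of $\mathbb P_\cX$, respectively.
\end{proof}

\subsection{Analysis of Clipped Matrix Averages}
\begin{proof}[Proof of Theorem~\ref{th:clip}]
Write $\cS=\cS_{[a,b]}$. We first show that clipping decreases the squared error up to anticommutators with nonnegative functions of $A$. We then show that these terms are harmless on each spectral scale of $A$.

\emph{Step 1: rounding the target.} Form $A'$ from $A$ by moving each eigenvalue at distance less than $\tau$ from $\{a,b\}$ to a nearest point of $\{a,b\}$. Then $\|A-A'\|\le\tau$, and $\|\cS[A]-\cS[A']\|\le\tau$ because the eigenvectors are unchanged. The recursion \eqref{eq:gen} also holds with target $A'$ and bias $B_t+A-A'$. We have $(X+Y)^2\preceq2X^2+2Y^2$ and $\pi_0+\sum_t\pi_t\alpha_t=1$. So the new input variance satisfies $V'\preceq4\tau^2I$, and
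\begin{equation}\label{eq:round}
\|\E(H_T-\cS[A])^2\|\le2\|\Sigma\|+2\tau^2,\qquad\Sigma:=\E(H_T-\cS[A'])^2 .
\end{equation}
From now on $A$ and $B_t$ denote the rounded target and the new bias.

\emph{Step 2: a semidefinite inequality.} Define four nonnegative functions
\[
\varphi_1(s)=b-\cS(s),\quad\varphi_2(s)=\cS(s)-a,\quad\varphi_3(s)=(s-b)_+,\quad\varphi_4(s)=(a-s)_+ ,
\]
so that $s=\cS(s)+\varphi_3(s)-\varphi_4(s)$. Let $Y_t$ be the argument of $\cS$ in \eqref{eq:gen}. Put $D_t=H_t-\cS[A]$ and $X_t=(1-\alpha_t)D_{t-1}+\alpha_t(B_t+Z_t)$. Then
\[
X_t=D_t+U_t,\qquad U_t=\varphi_3(Y_t)-\varphi_4(Y_t)-\alpha_t\varphi_3(A)+\alpha_t\varphi_4(A).
\]
For every symmetric $Y$ we have $\cS[Y]\varphi_3(Y)=b\varphi_3(Y)$ and $\cS[Y]\varphi_4(Y)=a\varphi_4(Y)$. Applying this to $Y_t$ and to $A$ gives, term by term,
\[
\{D_t,U_t\}=\{\varphi_1(A),\varphi_3(Y_t)\}+\{\varphi_2(A),\varphi_4(Y_t)\}+\{\varphi_3(A),\alpha_t(bI-H_t)\}+\{\varphi_4(A),\alpha_t(H_t-aI)\}.
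\]
Thus $\{D_t,U_t\}=\sum_{i=1}^4\{\varphi_i(A),K_{i,t}\}$ with every $K_{i,t}\succeq0$. Next, $X_t^2\succeq D_t^2+\{D_t,U_t\}$. Using $\E[Z_t\mid\cF_{t-1}]=0$ and matrix convexity of the square, we get
\[
\E D_t^2+\sum_i\{\varphi_i(A),\E K_{i,t}\}\preceq\E X_t^2\preceq(1-\alpha_t)\E D_{t-1}^2+\alpha_t\E B_t^2+\alpha_t^2\E Z_t^2 .
\]
Multiply by $\pi_t$ and sum over $t$. With $M_i=\sum_t\pi_t\E K_{i,t}\succeq0$, this gives
\begin{equation}\label{eq:key}
\Sigma+\sum_{i=1}^4\{\varphi_i(A),M_i\}\preceq4\tau^2I .
\end{equation}
The anticommutators need not be positive semidefinite, so they cannot simply be dropped.

\emph{Step 3: one scale.} Partition the eigenvalues of $A$ into classes. Those equal to $a$ form one class, and those equal to $b$ form another. Classify every other eigenvalue $s$ by which of
\[
(-\infty,a),\quad(a,\tfrac{a+b}2],\quad(\tfrac{a+b}2,b),\quad(b,\infty)
\]
contains it, and by the integer $k\ge0$ with $(5/3)^k\tau\le\dist(s,\{a,b\})<(5/3)^{k+1}\tau$. This distance is at most $R$, so there are at most $6+4\log_+(R^2/\tau^2)$ classes.

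On each class, at most two of the $\varphi_i$ are not identically zero, and each of those varies by a factor of at most $5/3$. For the distance to the farther endpoint, this holds because it varies by the same amount as the distance to the nearer endpoint, and is at least as large.

Let $P$ be the spectral projector of a class. For the nonzero functions, write $\varphi_i(A)P=c_i(P+E_i)$ with $c_i>0$, $E_i=PE_iP$ and $\|E_i\|\le1/4$. Summing over these indices, put
\[
M=\sum_ic_iPM_iP,\qquad Q=\sum_i\{E_i,c_iPM_iP\}.
\]
Since $0\preceq c_iPM_iP\preceq M$, we have $\|Q\|\le2\cdot2\cdot\frac14\|M\|=\|M\|$. Compressing \eqref{eq:key} by $P$ gives
\[
P\Sigma P+2M+Q\preceq4\tau^2P .
\]
Evaluate this at a top eigenvector of $M$. Since $\Sigma\succeq0$, we get $2\|M\|-\|M\|\le4\tau^2$. Therefore $P\Sigma P\preceq4\tau^2P-Q\preceq8\tau^2P$.

\emph{Step 4: summing the scales.} We have $\Sigma=\sum_P\Sigma^{1/2}P\Sigma^{1/2}$ and $\|\Sigma^{1/2}P\Sigma^{1/2}\|=\|P\Sigma P\|$. Hence $\|\Sigma\|\le8\tau^2(6+4\log_+(R^2/\tau^2))$. Inserting this into \eqref{eq:round} completes the proof.
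\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
The construction makes the clip turn a random sign into a positive mean at each of $n$ scales. Let $a_j=2^{-j}$, $\delta=(88n4^n)^{-1}$ and $\alpha_t=\alpha=1/(2n)$. Let $A=\operatorname{diag}(a_1,\dots,a_n,0,\dots,0)$, with $N$ zeros. Let $u$ be $\cF_0$-measurable and uniform among the last $N$ coordinate vectors. At step $k$, draw an independent uniform sign $\xi_k$ and set
\[
\alpha B_k=-\tfrac{a_k}2uu^T,\qquad
\alpha Z_k=\xi_k\big(\delta(ue_k^T+e_ku^T)+\tfrac{a_k}2uu^T\big),\qquad c_k=\tfrac{a_k}2(1-\xi_k).
\]
As $N\to\infty$, both $\|\E u\|$ and $\|\E uu^T\|$ tend to zero, so $\|V-\delta^2\sum_k\pi_ke_ke_k^T\|\to0$. Fix $N$ such that $V\preceq\tau^2I$ with $\tau^2=2\delta^2$. Then $\log(R^2/\tau^2)=\Theta(n)$.

Define vectors in the span of $e_1,\dots,e_n$ by $q_0=0$ and
\[
q_k'=(1-\alpha)q_{k-1}+\delta\xi_ke_k,\qquad(\vartheta_k)_j=\frac{(q_k')_j}{a_j+c_k},\qquad q_k=A\vartheta_k .
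\]
All entries of $q_k'$ have modulus at most $\delta$, so $\|\vartheta_k\|^2\le\frac434^n\delta^2<1$. We compare $H_k$ with $\tilde H_k=A+uq_k^T+q_ku^T$. Starting from $\tilde H_{k-1}$, step $k$ would clip the matrix
\[
\tilde Y_k=A+uq_k'^T+q_k'u^T-c_kuu^T .
\]
Put $P_k=(I+u\vartheta_k^T)A(I+\vartheta_ku^T)$ and $K_k=c_k(u-\vartheta_k)(u-\vartheta_k)^T$. Then $0\preceq P_k\preceq2I$ and $K_k\succeq0$. Also $P_kK_k=0$, because $(I+\vartheta_ku^T)(u-\vartheta_k)=u$ and $Au=0$. Hence $\cS_{[0,2]}[P_k-K_k]=P_k$. Expanding the products,
\[
P_k=\tilde H_k+(\vartheta_k^TA\vartheta_k)uu^T,\qquad
P_k-K_k=\tilde Y_k+(\vartheta_k^TA\vartheta_k)uu^T-c_k\vartheta_k\vartheta_k^T .
\]
Clipping is the Frobenius projection onto a convex set, so it is nonexpansive in $\|\cdot\|_F$. Therefore $\|\cS_{[0,2]}[\tilde Y_k]-\tilde H_k\|_F\le\frac32\|\vartheta_k\|^2\le2\cdot4^n\delta^2$. By induction,
\[
\|H_n-\tilde H_n\|_F\le2n4^n\delta^2=\delta/44 .
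\]
By independence of the signs, for each $j\le n$,
\[
\E(q_n)_j=\delta(1-\alpha)^{n-j}\,\E\frac{\xi_ja_j}{a_j+c_j}\prod_{k=j+1}^n\E\frac{a_j}{a_j+c_k}
\ge\delta\cdot\frac12\cdot\frac14\prod_{i\ge1}\frac1{1+2^{-i}}\ge\frac\delta{8e}\ge\frac\delta{22}.
\]
For $z=n^{-1/2}\sum_{j\le n}e_j$, we obtain $\E\,u^T(H_n-A)z\ge\sqrt n\,\delta/44$. Thus $\|\E(H_n-A)^2\|\ge\E\|(H_n-A)z\|^2\ge n\delta^2/44^2\ge n\tau^2/4000$.
\end{proof}

\subsection{Convergence Analysis of MSGBiO}
\begin{proof}[Proof of Theorem~\ref{th:msg}]
Take $c\le c_0$. Until $c$ is fixed in Step 3, the constants $C$ do not depend on it. Let $\cN=\sum_{t\le T}\E N_t$. This is finite, since all iterates are square integrable by induction. Let $\cF_t$ be generated by the samples up to time $t$, so that $\theta_t$ is $\cF_{t-1}$-measurable.

\emph{Step 1: the unclipped estimates.} Let $e_t=(u_t-\nabla_xf(\theta_t),\,v_t-\nabla_yg(\theta_t))$. Unbiasedness and Young's inequality give
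\[
\E\|e_{t+1}\|^2\le(1-\alpha)\E\|e_t\|^2+C\alpha^{-1}\E\|\theta_{t+1}-\theta_t\|^2+2\alpha^2\sigma^2 .
\]
Since $\eta/\alpha\le c$, summing gives
\begin{equation}\label{eq:uv}
\sum_{t\le T}\E\|e_t\|^2\le C(\alpha^{-1}+\alpha T+c^2\cN).
\end{equation}

\emph{Step 2: the clipped estimates.} Let $n=\lceil\ell/\alpha\rceil$, so that $(1-\alpha)^n\le\alpha$ and $n\eta\le2$. Fix $t$, put $s=\max(1,t-n+1)$, and write $\E'$ for expectation given $\cF_{s-1}$. Let $m=(x_s,y')$, where $y'$ is a point of $Y(x_s)$ nearest to $y_s$. Given $\cF_{s-1}$, the quantities $A,J,h,z$ at $m$ are fixed. For $s\le j\le t$,
\[
\|\theta_j-m\|\le r_t:=\dist(y_s,Y(x_s))+\sum_{i=s}^{t-1}\|\theta_{i+1}-\theta_i\| .
\]
Let $\delta_t=1$ if $t\le n$, and $\delta_t=\alpha$ otherwise. Apply Theorem~\ref{th:clip} to steps $s,\dots,t$ of \eqref{eq:rec}, with target $A$ and bias $B_j=\nabla^2_{yy}g(\theta_j)-A$. The initial error has norm at most $L_g$ and weight at most $\alpha$. The bias has norm at most $\rho r_t$, and the noise contributes at most $\delta_t\sigma^2I$ to $V$. So we may take $\tau^2=C(\delta_t+\E'r_t^2)$ with $C\ge1$. Then $\tau^2\ge\alpha$ and $R\le L_g$, so
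\begin{equation}\label{eq:Hvar}
\big\|\E'(H_t-\cS_{[\mu,L_g]}[A])^2\big\|\le C\ell(\delta_t+\E'r_t^2).
\end{equation}

For $G_t$ we use the dilation $\mathcal D(X)=\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$. It satisfies $\mathcal D(\hat\Pi_b[X])=\cS_{[-b,b]}[\mathcal D(X)]$ and $\mathcal D(X)^2=\operatorname{diag}(XX^T,X^TX)$. We treat $h_t$ as a matrix with one column. The targets $J$ and $h$ lie in their clipping sets. The same argument therefore bounds $\|\E'(G_t-J)^T(G_t-J)\|$ and $\E'\|h_t-h\|^2$ by the right side of \eqref{eq:Hvar}.

By Lemma~\ref{lem:geo}, $h=\cS_{[\mu,L_g]}[A]z$ and $\nabla F(x_s)=\nabla_xf(m)-Jz$. Hence
\[
w_t-\nabla F(x_s)=\big(u_t-\nabla_xf(m)\big)-(G_t-J)z-G_tH_t^{-1}\big[(h_t-h)-(H_t-\cS_{[\mu,L_g]}[A])z\big].
\]
Here $\|G_tH_t^{-1}\|\le C_{gxy}/\mu$ always, and $z$ is a fixed vector of norm at most $C_{fy}/\mu$. Using also the Lipschitz continuity of $\nabla F$ and $\nabla_xf$, we get
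\[
\E\|w_t-\nabla F(x_t)\|^2\le C\,\E\|e_t\|^2+C\ell(\delta_t+\E r_t^2).
\]

\emph{Step 3: summation.} By Lemma~\ref{lem:desc} and the Cauchy--Schwarz inequality,
\[
\sum_{t\le T}\E r_t^2\le\frac2{\mu^2}\big(n\|\nabla_yg(\theta_1)\|^2+\cN\big)+2n^2\eta^2\cN\le C(n+\cN),
\]
where we used $\|\nabla_yg(\theta_1)\|^2\le2L_g\Omega_1$. Also $\sum_t\delta_t\le n+\alpha T$. With \eqref{eq:uv}, this gives
\begin{equation}\label{eq:W}
\sum_{t\le T}\E\|w_t-\nabla F(x_t)\|^2\le C\ell\,(\ell/\alpha+\alpha T+\cN).
\end{equation}
Insert \eqref{eq:uv} and \eqref{eq:W} into \eqref{eq:desc}. Since $\gamma\ell=c$,
\[
\cN\le\frac{4\Omega_1\ell}{c\alpha}+C(\ell/\alpha+\alpha T)+Cc\,\cN .
\]
Fix $c$ so that $Cc\le1/2$. Then $\cN\le C(\ell/\alpha+\alpha T)$, and the theorem follows from \eqref{eq:stat} and \eqref{eq:W}.
\end{proof}

\subsection{Divergence Analysis of VR-MSGBiO}
\begin{proof}[Proof of Theorem~\ref{th:div}]
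\emph{Step 1: the dynamics.} With exact derivatives, the unclipped estimates $u_t$ and $v_t$ are exact. The constant matrices $G_t=(-1,0)$ and $H_t=I$ are never changed by their clips. So $y_t^{(2)}=0$ for all $t$. Put $r_t=x_t-y_t^{(1)}$ and $\omega_t=-w_t$. Then
\begin{gather*}
\nabla_yf(\theta_t)=(\nu,\phi_t),\qquad\phi_t=(1-\nu^2+\tanh r_t)\cos x_t,\qquad\omega_t=\nu-h_t^{(1)}-F'(x_t),\\
x_{t+1}=x_t+\gamma\eta_t\omega_t,\qquad r_{t+1}=(1-\lambda\eta_t)r_t+\gamma\eta_t\omega_t,\qquad r_1=0 .
\end{gather*}
Let $s_t\ge0$ be the amount by which the norm of the argument in \eqref{eq:storm} exceeds $1$, with $s_t=0$ if it does not. The projection divides that argument by $1+s_t$, and moves it by distance $s_t$. Since $|h_t^{(2)}-\phi_t|\le3$,
\begin{align}
h_{t+1}^{(1)}&=\frac{(1-\beta_{t+1})h_t^{(1)}+\beta_{t+1}\nu}{1+s_t},\label{eq:h1}\\
\big|(h_{t+1}^{(2)}-h_t^{(2)})-(\phi_{t+1}-\phi_t)\big|&\le3\beta_{t+1}+s_t .\label{eq:h2}
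\end{align}
As $h_1^{(1)}=\nu$, \eqref{eq:h1} gives $0\le h_t^{(1)}\le\nu$. Hence $-F'(x_t)\le\omega_t\le5\nu/4<1$.

\emph{Step 2: the constants.} Let $\nu\le1/2$ be so small that $\tanh(\gamma\nu/(12\lambda))\ge3\nu^2$. Choose $t_0$ such that, for all $t\ge t_0$,
\[
\prod_{j<t}(1-\lambda\eta_j)\le\tfrac12,\qquad\gamma\eta_t\le1,\qquad(1+2\nu^2)\cos(\gamma\eta_t)\ge1+\nu^2,\qquad\beta_{t+1}\le\frac{\gamma\nu^3}{240\pi}\eta_t .
\]
Choose an integer $k$ with $(1+\nu^2)^{1-k}\le1/4$, and then $t_1$ with $\frac{\gamma\nu}6\sum_{t_0\le j<t_1}\eta_j\ge k\pi$. These choices do not depend on $x_1$. Let $x_1\le-1-\gamma\sum_{j<t_1}\eta_j$.

\emph{Step 3: the iterates never slow down.} We prove by induction that $\omega_t\ge\nu/6$ for all $t$. Since $\sum_t\eta_t=\infty$, this implies the theorem. For $t\le t_1$ we have $x_t\le-1$, so $\omega_t\ge-F'(x_t)\ge\nu/(4\sqrt2)>\nu/6$.

Let $t>t_1$, and assume the claim for all $j<t$. For $t_0\le j\le t$, the recursion for $r_j$ gives
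\[
r_j\ge\frac{\gamma\nu}{6\lambda}\Big(1-\prod_{i<j}(1-\lambda\eta_i)\Big)\ge\frac{\gamma\nu}{12\lambda}.
\]
So the factor multiplying $\cos x_j$ in $\phi_j$ is at least $1+2\nu^2$.

Let $j_1<j_2<\cdots$ be the times $j\in(t_0,t]$ at which $(x_{j-1},x_j]$ contains a multiple of $\pi$. There are at least $k$ of them. They correspond to consecutive multiples, and the overshoot at time $j$ is at most $\gamma\eta_{j-1}$. So the numbers $\phi_{j_i}$ alternate in sign and have modulus at least $1+\nu^2$.

Between two consecutive such times, and between the last one and $t$, the point $x$ advances by at most $2\pi$. On each such stretch, $\sum_j\eta_j\le12\pi/(\gamma\nu)$, and hence $\sum_j\beta_{j+1}\le\nu^2/20$. Summing \eqref{eq:h2} over $j_i\le j<j_{i+1}$ and using $|h_j^{(2)}|\le1$ gives
\[
2(1+\nu^2)\le2+\tfrac3{20}\nu^2+\sum_js_j .
\]
Thus $\prod_j(1+s_j)\ge1+\nu^2$. By \eqref{eq:h1},
\[
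h_{j_{i+1}}^{(1)}\le\frac{h_{j_i}^{(1)}}{1+\nu^2}+\frac{\nu^3}{20}.
\]
Iterating, and adding at most $\nu^3/20$ for the last stretch, we get
\[
h_t^{(1)}\le\frac\nu4+\frac{\nu(1+\nu^2)}{20}+\frac{\nu^3}{20}<\frac\nu2 .
\]
Therefore $\omega_t\ge\nu-\nu/2-\nu/4>\nu/6$, which completes the induction.
\end{proof}

\subsection{Convergence Analysis of VR-ABiO}
For $m\in\cM$ and $\|z\|\le R_z$, define
\[
\mathcal Z(m)=\{z':\|z'\|\le R_z,\ A(m)z'=h(m)\},\qquad\delta(m,z)=\dist(z,\mathcal Z(m)).
\]

\begin{lemma}\label{lem:adj}
Let $K=3(\rho R_z+L_f)/\mu$ and $\eta\le1/L_g$. Then $\delta(\cdot,z)$ is $K$-Lipschitz on $\cM$, and
\[
\delta\big(m,\Pi_{R_z}[z-\eta(A(m)z-h(m))]\big)\le(1-\eta\mu/18)\,\delta(m,z).
\]
\end{lemma}
\begin{proof}
Let $P$ project onto the range of $A(m)$, and put $s=\|Pz-z(m)\|$. The point $z'=z(m)+(I-P)z$ solves the linear system. It satisfies $\|z'-z\|=s$, $\|z'\|\le R_z+s$ and $\|z'-z(m)\|\le R_z$. Since $\|z(m)\|\le R_z/2$, moving $z'$ a fraction $s/(s+R_z/2)$ of the way to $z(m)$ gives a point of $\mathcal Z(m)$. Hence
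\[
\delta(m,z)\le3s\le\tfrac3\mu\|A(m)z-h(m)\| .
\]
Let $\bar z\in\mathcal Z(m)$ be nearest to $z$. The last inequality gives $\delta(m',\bar z)\le K\|m-m'\|$ for $m'\in\cM$, which proves the Lipschitz claim. For the contraction, $\Pi_{R_z}$ is nonexpansive and fixes $\bar z$, and $P\bar z=z(m)$. So the squared distance from the new point to $\bar z$ is at most
\[
\|(I-\eta A(m))(z-\bar z)\|^2\le\delta(m,z)^2-\eta\mu s^2\le(1-\eta\mu/9)\,\delta(m,z)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:vr}]
Take $c\le\min(c_0,1/L_g)$. Until $c$ is fixed, the constants $C$ do not depend on it. Let $e_t=\Psi_t-\Psi(\theta_t,z_t)$, $\mathcal E=\sum_{t\le T}\E\|e_t\|^2$ and $\cN=\sum_{t\le T}\E N_t$. Both sums are finite.

\emph{Step 1: tracking the adjoint.} A nearest lower-level solution need not vary continuously with $\theta_t$, so we measure the tracking error by
\[
\psi_t=\min_{m\in\cM}\big\{\delta(m,z_t)+2K\|\theta_t-m\|\big\}.
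\]
Since $\cM$ is closed, the minimum is attained at some $m_t$. Compare $m_t$ with a point of $\cM$ nearest to $\theta_t$. Lemmas \ref{lem:adj} and \ref{lem:desc} give $\|\theta_t-m_t\|\le3\dist(\theta_t,\cM)\le3\sqrt{N_t}/\mu$. In particular,
\[
\|k_t-(A(m_t)z_t-h(m_t))\|\le\|e_t\|+C\sqrt{N_t}.
\]
Now use $m_t$ as a candidate in $\psi_{t+1}$. By Lemma~\ref{lem:adj} and $\|\theta_{t+1}-\theta_t\|\le\eta\sqrt{N_t}$,
\[
\psi_{t+1}\le(1-\eta\mu/18)\psi_t+C\eta\big(\sqrt{N_t}+\|e_t\|\big).
\]
By convexity, $\psi_{t+1}^2\le(1-\eta\mu/18)\psi_t^2+C\eta(N_t+\|e_t\|^2)$. Since $\psi_1\le C$, it follows that $\sum_{t\le T}\E\psi_t^2\le C(\eta^{-1}+\cN+\mathcal E)$.

Write $m_t=(x',y')$, and let $\bar z\in\mathcal Z(m_t)$ be nearest to $z_t$. Since $\ker A(m_t)\subseteq\ker J(m_t)$, Lemma~\ref{lem:geo} gives $\Psi(m_t,\bar z)=(\nabla F(x'),0,0)$. Both $\nabla F$ and $\Psi$ are Lipschitz, the latter on $\{\|z\|\le R_z\}$. So $\|w_t-\nabla F(x_t)\|$ and $\|k_t\|$ are each at most $\|e_t\|+C\psi_t$. Therefore
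\begin{equation}\label{eq:wk}
\sum_{t\le T}\E\big(\|w_t-\nabla F(x_t)\|^2+\|k_t\|^2\big)\le C(\eta^{-1}+\cN+\mathcal E).
\end{equation}

\emph{Step 2: the estimator.} By Assumptions \ref{a:noise} and \ref{a:mss}, the sampled map $\Psi$ has bounded variance and is mean-square Lipschitz on $\{\|z\|\le R_z\}$. The error $e_{t+1}$ equals $(1-\alpha)e_t$ plus a conditionally centered term. That term is $\alpha$ times the sampling error at the new point, plus $1-\alpha$ times the centered sampled increment. Since $\|z_{t+1}-z_t\|\le\eta\|k_t\|$,
\[
\E\|e_{t+1}\|^2\le(1-\alpha)\E\|e_t\|^2+C\alpha^2+C\eta^2\,\E\big(N_t+\|k_t\|^2\big).
\]
We have $\E\|e_1\|^2\le C\eta$ and $\eta^2/\alpha=c$. Summing and using \eqref{eq:wk} gives
\[
\mathcal E\le\frac Cc(\eta^{-1}+\eta^2T)+Cc(\cN+\mathcal E).
\]

\emph{Step 3: conclusion.} By \eqref{eq:desc} and \eqref{eq:wk} with $\gamma=c$,
\[
\cN\le C\eta^{-1}+Cc(\cN+\mathcal E)+2\mathcal E .
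\]
Add three times the bound on $\mathcal E$ to this inequality, and fix $c$ small enough to absorb the terms in $c(\cN+\mathcal E)$. We obtain $\cN+\mathcal E\le C(\eta^{-1}+\eta^2T)\le CT^{1/3}$. The theorem now follows from \eqref{eq:stat} and \eqref{eq:wk}.
\end{proof}

\end{document}
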